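\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K_d}
\newcommand{\LC}{\mathcal L_d}
\newcommand{\M}{\mathcal M}

\title{\textbf{A deviation inequality for random polytopes with optimal dependence on the dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the convex hull of $n$ i.i.d.\ uniform points in a convex body of $\R^d$. With probability at least $1-e^{-x}$, the fraction of the body that it misses is at most $C_2n^{-2/(d+1)}+x/n$. We prove that the best universal constant is $C_2=\frac d2+\frac32\ln d+O(1)$, whereas the earlier proofs give constants that are at least exponential in $d$. The inequality extends to all log-concave distributions, with $C_2=\frac d2+2\ln d+O(1)$. We also prove a multiplicative version, with the optimal exponent $n-d$, which already applies to samples of size polynomial in $d$.
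\end{abstract}

\section{Introduction}

The approximation of a convex body by the convex hull of a random sample is a classical subject, which goes back to R\'enyi and Sulanke \cite{RS}. Let $V_n$ be the volume of the part of a convex body $K\subseteq\R^d$ that is not covered by the hull of $n$ i.i.d.\ uniform points. Its expectation has the order of the volume of the wet part of $K$ \cite{BL}. Among bodies of given volume, this expectation is largest for ellipsoids \cite{Groemer}, where it is equivalent to an explicit multiple of $n^{-2/(d+1)}$ found by Wieacker, see \cite{Schutt}. Bonnet, Kabluchko and Turchi \cite{BKT} studied the expectation for balls of growing dimension. Concentration around the mean was established by Vu \cite{Vu} and, for Poisson samples in a ball, by Grote and Th\"ale \cite{GT}, with constants that depend on the body or on the dimension.

Brunel \cite{Brunel13} bounded the whole upper tail, for all bodies at once. He showed that there are positive constants $C_1,C_2,C_3$, depending only on $d$, such that
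\begin{equation}\label{eq:brunel}
\PP\left[n\left(\frac{V_n}{|K|}-C_2n^{-2/(d+1)}\right)>x\right]\leq C_1e^{-C_3x},\quad\forall n\geq1,\ \forall x>0.
\end{equation}
His later paper \cite{Brunel17} treats bounded densities on a convex body, and its Theorem~1 allows $C_3=1$. Both proofs use John's ellipsoid and the metric entropy of convex sets. The resulting constants are at least exponential in $d$, and both papers suggest that this may be the cost of uniformity in $K$.

Two other lines of work are close to ours. For log-concave distributions, Pafis \cite{Pafis} recently bounded the missing mass in terms of the wet part. His uniform bound on its $L^q$ norm is $C(d)(q/n)^{2/(d+1)}$, with an unspecified $C(d)$; it does not give a tail of the form \eqref{eq:brunel}. In high dimension, Paouris and Pivovarov \cite{PP} proved small-ball inequalities for the volume of random convex sets. These locate the $d$-th root of the volume up to a constant factor, hence the volume up to a factor exponential in $d$.

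The purpose of this paper is to find the true dependence of \eqref{eq:brunel} on the dimension. One can take $C_1=C_3=1$ and $C_2=\frac d2+\frac32\ln d+O(1)$. This value of $C_2$ exceeds the constant in the asymptotic \emph{mean} for the ball by at most an absolute additive constant, so it is optimal to that accuracy. We extend the inequality to all log-concave distributions, and we prove a small-ball version of it. We use no entropy bound. Instead, we discover half-spaces free of sample points one at a time, and we compare the cost of finding each of them with the probability that it is empty.

\section{Setting of the problem and notation}

Throughout, $d\geq2$ and $\gamma=2/(d+1)\leq2/3$. We write $|\cdot|$ for the Lebesgue measure, $B_d$ for the unit Euclidean ball, $\beta_d=|B_d|$ and $u_+=\max(u,0)$. The constants $c,c_1,c_2,\ldots$ and those implied by $O(\cdot)$ are absolute.

Let $\K$ be the class of convex bodies of $\R^d$, that is, compact convex sets of positive volume. We identify a body with the uniform distribution on it. Let $\LC\supseteq\K$ be the class of probability measures with a log-concave density. Both classes are stable under conditioning on a closed half-space of positive measure.

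Given i.i.d.\ points $X_1,X_2,\ldots$ with law $\mu$, let $\hat K_n$ be the convex hull of the first $n$ of them, with $\hat K_0=\emptyset$. Probabilities and expectations are denoted by $\PP_\mu,\E_\mu$, or by $\PP_K,\E_K$ in the uniform case. The missing mass is $M_n=1-\mu(\hat K_n)$; in the uniform case, $M_n=V_n/|K|$. We look for bounds on its upper tail which hold for all $n$, $d$ and $\mu$ simultaneously. The geometry of $\mu$ enters through the half-space depth
$$\alpha_\mu(y)=\inf\{\mu(H):H\text{ is a closed half-space containing }y\}.$$

\section{Sharp deviation inequalities for random polytopes}

\begin{theorem}\label{thm:add}
Let $d\geq2$.
\begin{enumerate}[(i)]
\item For all $n\geq1$ and $x>0$,
\begin{equation}\label{eq:main}
\sup_{K\in\K}\PP_K\left[n\left(M_n-C_2n^{-2/(d+1)}\right)>x\right]\leq e^{-x},
\end{equation}
where
$$C_2=\left(\frac d2+230\right)\left(22\,d^{3/2}\right)^{2/(d+1)}=\frac d2+\frac32\ln d+O(1).$$
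\item The same inequality holds uniformly over $\mu\in\LC$, with $C_2$ replaced by
$$C_2'=\left(\frac d2+230\right)\left(320\,d^{2}\right)^{2/(d+1)}=\frac d2+2\ln d+O(1).$$
\item Conversely, if \eqref{eq:brunel} holds for $K=B_d$ with any positive constants $C_1,C_2,C_3$, then $C_3\leq1$ and $C_2\geq\frac d2+\frac32\ln d-O(1)$.\footnote{The statement in \cite{Brunel13} has $C_3=1/\beta_d$, which (iii) excludes for large $d$. The proof given there yields $C_3=d^{-d}$.}
\end{enumerate}
\end{theorem}

For log-concave distributions, the leading term $d/2$ is therefore optimal too. We do not know whether the coefficient $2$ of $\ln d$ can be lowered to $3/2$.

Theorem \ref{thm:add} is informative once $n$ exceeds roughly $(d/2)^{d/2}$. For smaller samples the hull may fill only a tiny part of $K$, and a multiplicative statement is more appropriate.

\begin{theorem}\label{thm:mult}
There is an absolute constant $C$ with the following property. Let $d\geq2$, $n\geq d^3$, and set
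$$\tau=Cd^{3/2}\left(1+\frac d{\ln n}\right),\qquad\theta_{n,d}=\left(1-(\tau/n)^{2/(d+1)}\right)_+^{d/2}.$$
Then
\begin{equation}\label{eq:mult}
\sup_{K\in\K}\PP_K\left[|\hat K_n|\leq\lambda\,\theta_{n,d}\,|K|\right]\leq\lambda^{n-d},\quad\forall\lambda\in(0,1).
\end{equation}
\end{theorem}

We check at the end of the paper that this is sharp in three respects. The exponent $n-d$ cannot be increased for any body. As $n\to\infty$, the order $d^{3/2}$ of $\tau$ cannot be lowered. Finally, $\theta_{n,d}^{1/d}$ is optimal up to a factor $1+o(1)$ whenever $\ln n/\ln d\to\infty$.

Both theorems are stochastic comparisons, with an exponential variable and with a power of a uniform variable respectively. Integrating them, and using $\Gamma(q+1)^{1/q}\leq q$ for $q\geq1$, gives the following moment bounds.

\begin{corollary}
For all $n\geq1$, $q\geq1$ and $K\in\K$,
$$\E_K[M_n^q]^{1/q}\leq C_2n^{-2/(d+1)}+\frac qn.$$
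The same holds for all $\mu\in\LC$, with $C_2'$ in place of $C_2$.
\end{corollary}

Even in fixed dimension, this is of smaller order than the uniform bound $(q/n)^{2/(d+1)}$ of \cite{Pafis} when $q\to\infty$ and $q/n\to0$.

\begin{corollary}
If $n\geq d^3$, $n>\tau$ and $0<q<n-d$, then
$$\sup_{K\in\K}\E_K\left[\left(|K|/|\hat K_n|\right)^q\right]\leq\frac{n-d}{n-d-q}\,\theta_{n,d}^{-q}.$$
\end{corollary}

The proofs of the theorems rest on three lemmas. From now on, $(\M,D)$ stands for either of the pairs
$$(\K,\ 11\sqrt d)\qquad\text{or}\qquad(\LC,\ 160\,d).$$

The first lemma bounds the mass of the deep points. With an unspecified dimensional constant, a bound of this type is known, see \cite[Theorem 2.3]{Pafis}; we need the sharp one. We use the Ulam floating body, whose comparison with the convex floating body is due to Huang, Slomka and Werner \cite{HSW}, and we symmetrize it as is customary for centroid bodies. The passage to log-concave densities through their level sets is also a familiar device, see e.g.\ \cite{KDR}.

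\begin{lemma}\label{lem:depth}
For all $\mu\in\M$ and $t>0$,
$$\mu(\alpha_\mu\geq t)\geq\left(1-(Dt)^\gamma\right)_+^{d/2}.$$
\end{lemma}

\begin{proof}
\emph{Convex bodies.} Assume that $Dt<1$ and, by scaling, that $|K|=\beta_d$. Let $v=et\beta_d<\beta_d$. For a convex body $L$ with $|L|>v$, let
$$U(L)=\left\{\frac1v\int xg(x)\,dx:\ 0\leq g\leq\mathbf 1_L,\ \int g=v\right\}.$$
This is a compact convex subset of $L$, and it increases with $L$.

Let $y\in U(K)$ and let $u$ be a unit vector. Let $b$ be the centroid of the cap of $K$ of the form $K\cap\{\langle\cdot,u\rangle\geq\text{const}\}$ which has volume $v$. The indicator of this cap maximizes $\int\langle x,u\rangle g(x)\,dx$, so $\langle y,u\rangle\leq\langle b,u\rangle$. By Gr\"unbaum's inequality \cite{Grunbaum}, a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Hence $\{x\in K:\langle x-y,u\rangle\geq0\}$ has volume at least $v/e$. This proves that $\alpha_\mu\geq t$ on $U(K)$.

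Next we bound $|U(K)|$. Write $x=(x',\xi)\in\R^{d-1}\times\R$. Let $SL$ be the Steiner symmetral of $L$ in the last coordinate, and $\zeta(x')$ the midpoint of the chord of $L$ above $x'$. Suppose that $g$ is admissible for $SL$, with barycenter $(b',b_d)$. The two functions $g(x',\pm(\xi-\zeta(x')))$ are admissible for $L$. Their barycenters are $(b',\bar\zeta\pm b_d)$, where $\bar\zeta=v^{-1}\int\zeta g$. So the chord of $U(L)$ above $b'$ has length at least $2|b_d|$. It follows that $U(SL)\subseteq S(U(L))$, and $|U(SL)|\leq|U(L)|$. Some sequence of successive Steiner symmetrals of $K$ converges to $B_d$ \cite{Schneider}. Therefore $|U(K)|\geq|U((1-\varepsilon)B_d)|$ for all small $\varepsilon>0$.

Define $r\in(0,1)$ by $1-r^2=(Dt)^\gamma$. The cap $B_d\cap\{\xi\geq r\}$ has volume at least
$$\beta_{d-1}\int_r^1\xi(1-\xi^2)^{(d-1)/2}\,d\xi=\frac{\beta_{d-1}Dt}{d+1}>v.$$
Here we used $\beta_d/\beta_{d-1}=\int_{-\pi/2}^{\pi/2}\cos^d\leq\sqrt{2\pi/d}$ and $e(d+1)\sqrt{2\pi/d}<11\sqrt d$. For small $\varepsilon$, the convex and rotation invariant set $U((1-\varepsilon)B_d)$ thus contains a point of norm at least $r$, so it contains $rB_d$. We conclude that $\mu(\alpha_\mu\geq t)\geq r^d$.

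\emph{Log-concave measures.} Let $f$ be the upper semicontinuous density of $\mu$. By scaling, assume that $\max f=1$. Let $L_r=\{f\geq e^{-r}\}$ and $h(r)=e^{-r}|L_r|$ for $r\geq0$, and let $\mu_r$ be the uniform distribution on $L_r$ for $r>0$. Then $\mu=\int_0^\infty h(r)\mu_r\,dr$. Moreover $\mu\geq h(r)\mu_r$ for each $r$, so that $\alpha_\mu\geq h(r)\alpha_{\mu_r}$. The first part and Jensen's inequality give
\begin{align*}
\mu(\alpha_\mu\geq t)&\geq\int_0^\infty h(r)\left(1-\left(\frac{11\sqrt d\,t}{h(r)}\right)^\gamma\right)_+^{d/2}dr\\
&\geq\left(1-(11\sqrt d\,t)^\gamma\int_0^\infty h^{1-\gamma}\right)_+^{d/2}.
\end{align*}

By the Brunn--Minkowski inequality, $R(r)=|L_r|^{1/d}$ is concave. So $h$ is a continuous log-concave probability density on $[0,\infty)$. Let $r_0$ be its mode. Then $R(r_0+u)\leq R(r_0)e^{u/d}$. The difference quotients of $R$ at $r_0$ are monotone, so this improves to $R(r_0+u)\leq R(r_0)(1+u/d)$. Hence
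$$1\leq h(r_0)\int_{-d}^\infty e^{-u}(1+u/d)^d\,du=h(r_0)\frac{e^dd!}{d^d}\leq e\sqrt d\,h(r_0).$$
Integrating the inequality $h(r)^{1-\gamma}h(r_0)^\gamma\leq h((1-\gamma)r+\gamma r_0)$, we get
$$\int_0^\infty h^{1-\gamma}\leq\frac{h(r_0)^{-\gamma}}{1-\gamma}\leq\left(3^{3/2}e\sqrt d\right)^\gamma.$$
Since $11\cdot3^{3/2}e<160$, the lemma follows.
\end{proof}

For $0<t<1/D$, $m\geq0$ and $a\in\R$, define
$$\phi(t)=-\frac d2\ln\left(1-(Dt)^\gamma\right),\qquad G_m(a)=\sup_{\mu\in\M}\PP_\mu\left[\mu(\hat K_m)\leq e^{-a}\right].$$
The function $G_m(a)$ is nonincreasing in both $m$ and $a$.

The second lemma removes one empty half-space. Its first step, in which the uniqueness of a basis is used at a different sample size, is borrowed from the analysis of random convex programs by Campi and Garatti \cite{CG}; see also Clarkson and Shor \cite{CS}. The role of the depth $d/n$ for the capture of a single point was identified by Hayakawa, Lyons and Oberhauser \cite{HLO}. What matters for us is that the half-space can be found at a cost which depends only on $d$ and on $n$ times its mass, and that the rest of the sample remains i.i.d.

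\begin{lemma}\label{lem:step}
Let $\mu\in\M$, $d<m\leq n$, $d/n\leq t<1/(2D)$ and $a=\phi(2t)$. There is a measure $\nu$ on $[t,1)$ such that $\nu([0,s])\leq(30ns/d)^{d+1}$ for all $s\geq t$, and
$$\PP_\mu\left[\mu(\hat K_m)\leq e^{-a}\right]\leq\int(1-s)^{m-d}\,G_{m-d}\big(a+\ln(1-s)\big)\,\nu(ds).$$
\end{lemma}

\begin{proof}
\emph{Step 1: a half-space attached to a point.} Fix $y\in\R^d$. For $1\leq j\leq d$, call $\mathbf x=(x_1,\ldots,x_j)$ a \emph{basis} if these points are affinely independent, and if the point $p$ of their convex hull nearest to $y$ is different from $y$ and lies in the relative interior of that hull. In this case let
$$H(\mathbf x)=\{x:\langle x-p,y-p\rangle>0\},\qquad s(\mathbf x)=\mu(H(\mathbf x)).$$
The points $x_i$ lie on the boundary of $H(\mathbf x)$. Since $y\in H(\mathbf x)$ and hyperplanes are $\mu$-null, $s(\mathbf x)\geq\alpha_\mu(y)$. Let $F_j$ be the law of $s(X_1,\ldots,X_j)$ restricted to the event that $(X_1,\ldots,X_j)$ is a basis.

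Consider a sample of any size $k\geq1$. For $I\subseteq\{1,\ldots,k\}$ with $1\leq\#I\leq d$, let $E_I$ be the event that $X_I=(X_i)_{i\in I}$ is a basis and that $H(X_I)$ contains no sample point. Up to null sets, these events form a partition of $\{y\notin\hat K_k\}$. Indeed, on $E_I$ the point $p$ is the point of $\hat K_k$ nearest to $y$. Conversely, let $y\notin\hat K_k$ and let $p$ be this nearest point. The hyperplane through $p$ orthogonal to $y-p$ supports $\hat K_k$. Almost surely it contains at most $d$ sample points, and they are affinely independent. So $p$ is a convex combination of them in exactly one way, and $E_I$ occurs if and only if $I$ is the support of this combination.

In particular,
$$\binom kj\int(1-s)^{k-j}F_j(ds)\leq1,\quad\forall k\geq j.$$
For $0<s\leq1/4$, choose $k=j\lceil1/s\rceil$. Then $\binom kj\geq s^{-j}$ and $(1-s)^{k-j}\geq(1-s)^{j/s}\geq4^{-j}$. Thus $F_j([0,s])\leq(4s)^j$, and this is trivially true for $s>1/4$. Let $\nu_y$ be the restriction of $\sum_{j=1}^d\binom mjF_j$ to $[0,1)$. It is carried by $[\alpha_\mu(y),1)$, and for $s\geq d/n$,
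\begin{equation}\label{eq:nuy}
\nu_y([0,s])\leq\sum_{j=1}^d\frac{(4ns)^j}{j!}\leq\left(\frac{4ns}d\right)^d\sum_{j=1}^d\frac{d^j}{j!}\leq\left(\frac{4ens}d\right)^d.
\end{equation}

Now take $k=m$, and condition on $X_I=\mathbf x$, a basis with $j$ points and $s(\mathbf x)=s$. The other $m-j\geq1$ points avoid $H(\mathbf x)$ with probability $(1-s)^{m-j}$, so we may assume that $s<1$. Given that they do, they are i.i.d.\ with law $\mu'=\mu(\cdot\mid H(\mathbf x)^c)\in\M$, and the $\mu'$-measure of their hull is at most $\mu(\hat K_m)/(1-s)$. Summing over $I$ and using $j\leq d$, we obtain
\begin{multline}\label{eq:oney}
\PP_\mu\left[y\notin\hat K_m,\ \mu(\hat K_m)\leq e^{-a}\right]\\
\leq\int(1-s)^{m-d}\,G_{m-d}\big(a+\ln(1-s)\big)\,\nu_y(ds).
\end{multline}

\emph{Step 2: averaging over the point.} Let $Y=\{\alpha_\mu\geq t\}$ and $\eta=\gamma(Dt)^\gamma\ln2$. We have
$$e^{\phi(t)-a}=\left(\frac{1-(2Dt)^\gamma}{1-(Dt)^\gamma}\right)^{d/2}\leq1-(2^\gamma-1)(Dt)^\gamma\leq1-\eta.$$
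By Lemma \ref{lem:depth}, $e^{-a}\leq(1-\eta)\mu(Y)$. So $\mu(\hat K_m)\leq e^{-a}$ implies that $\mu(Y\setminus\hat K_m)\geq\eta\mu(Y)$. Integrating \eqref{eq:oney} over $y\in Y$ gives the announced inequality, with
$$\nu=\frac1{\eta\mu(Y)}\int_Y\nu_y\,\mu(dy).$$
This measure is carried by $[t,1)$. Let $s\geq t$. Only the points $y$ with $\alpha_\mu(y)\leq s$ contribute to $\nu([0,s])$. Lemma \ref{lem:depth}, applied at levels decreasing to $s$, and Bernoulli's inequality give
$$\frac{\mu(Y\cap\{\alpha_\mu\leq s\})}{\mu(Y)}=1-\frac{\mu(\alpha_\mu>s)}{\mu(Y)}\leq1-\mu(\alpha_\mu>s)\leq\frac d2(Ds)^\gamma.$$
Together with \eqref{eq:nuy} and $1\leq s/t\leq ns/d$, this yields
$$\nu([0,s])\leq\frac{d(d+1)}{4\ln2}\left(\frac st\right)^\gamma\left(\frac{4ens}d\right)^d\leq e^d\,\frac{ns}d\left(\frac{4ens}d\right)^d.$$
It remains to note that $4e^2<30$.
\end{proof}

The third lemma iterates the second one. Shrinking step by step a set known to contain the whole configuration is in the spirit of the container method of Kleitman and Winston \cite{KW}.

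We first fix a parametrization. Let $Q\geq1$ be such that
$$W=\ln\frac n{2DdQ}>0.$$
For $0\leq w<W$, set
\begin{equation}\label{eq:param}
t=\frac{Qd}ne^w,\qquad z=(2Dt)^\gamma=e^{-\gamma(W-w)},\qquad a(w)=\phi(2t)=-\frac d2\ln(1-z).
\end{equation}
Let $z_0$ and $a_0$ be the values of $z$ and $a$ at $w=0$. We have
\begin{equation}\label{eq:deriv}
a'(w)=\frac d{d+1}\cdot\frac z{1-z}.
\end{equation}
Thus $w\mapsto a(w)$ is a convex increasing bijection from $[0,W)$ to $[a_0,\infty)$, and we may regard $w$, $t$ and $z$ as functions of $a$.

\begin{lemma}\label{lem:iter}
Let $a_1>a_0$, and let $\psi$ be a nonincreasing function on $[a_0,a_1]$ such that
\begin{equation}\label{eq:psi}
\psi(a)\geq\frac{2n}Qe^{-w}\left(a-a_0+2w+7Q\right).
\end{equation}
Set $\Psi(a)=\int_{a_0}^a\psi$. Then, for all $0\leq m\leq n$ and $a\in[a_0,a_1]$,
$$G_m(a)\leq\exp\big(-m(a-a_0)+\Psi(a)\big).$$
\end{lemma}

\begin{proof}
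We use induction on $m$. Fix $a$ and let $\ell=\psi(a)/2$. Since $7Q\geq2\ln(30Q)$, assumption \eqref{eq:psi} gives
\begin{equation}\label{eq:ell}
\ell t\geq d(a-a_0)+2d\ln(30nt/d)\geq2(d+1).
\end{equation}
In particular $\ell>d$. If $m\leq2\ell$, which includes $m=0$, the claimed bound is at least $1$, because $\Psi(a)\geq2\ell(a-a_0)$.

Assume that $m>2\ell$, so that $m-d\geq\ell$. For $s\in[t,1)$, let $\sigma=-\ln(1-s)\geq s$ and $b=\min(\sigma,a-a_0)$. Then
$$G_{m-d}(a-\sigma)\leq\exp\big(-(m-d)(a-b-a_0)+\Psi(a-b)\big).$$
This is the induction hypothesis if $b=\sigma$, and otherwise the right side equals $1$. Since $\Psi(a-b)\leq\Psi(a)-2\ell b$,
\begin{align*}
(1-s)^{m-d}G_{m-d}(a-\sigma)&\leq e^{-(m-d)(a-a_0)+\Psi(a)}\,e^{-(m-d)(\sigma-b)-2\ell b}\\
&\leq e^{-(m-d)(a-a_0)+\Psi(a)}\,e^{-\ell s}.
\end{align*}
By Lemma \ref{lem:step}, it suffices to show that $\int e^{-\ell s}\nu(ds)\leq e^{-d(a-a_0)}$. Using $s/t\leq e^{(s-t)/t}$ and \eqref{eq:ell}, we find
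\begin{align*}
\int e^{-\ell s}\nu(ds)&=\int_t^\infty\ell e^{-\ell s}\,\nu([0,s])\,ds\\
&\leq\left(\frac{30nt}d\right)^{d+1}\int_t^\infty\ell e^{-\ell s}e^{(d+1)(s-t)/t}\,ds\\
&\leq2\left(\frac{30nt}d\right)^{d+1}e^{-\ell t}\leq e^{-d(a-a_0)}.\qedhere
\end{align*}
\end{proof}

\paragraph{Proof of Theorem \ref{thm:add}}
We prove (i) and (ii) together. Take $Q=1$, so that $z_0=(2Dd/n)^\gamma$, and let
$$u=\left(\frac d2+230\right)z_0+\frac xn.$$
We must show that $\PP_\mu[M_n>u]\leq e^{-x}$ for all $\mu\in\M$. We may assume that $u\leq1$. Then $z_0<1$, so that $W>0$, and $\frac d2z_0\leq1-z_0$. Hence
$$a_0\leq\frac d2\cdot\frac{z_0}{1-z_0}\leq\left(\frac d2+1\right)z_0<u.$$
Apply Lemma \ref{lem:iter} with $a_1=1$ and $\psi=2n(8+2w)e^{-w}$, which is decreasing and satisfies \eqref{eq:psi}. For $a\leq1$ we have $1-z=e^{-2a/d}\geq1/e$, so \eqref{eq:deriv} gives $a'(w)\leq ez_0e^{2w/3}$. Therefore
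$$\Psi(1)\leq2enz_0\int_0^\infty(8+2w)e^{-w/3}\,dw=84e\,nz_0\leq229\,nz_0.$$
Since $1-u\leq e^{-u}$,
$$\PP_\mu[M_n>u]\leq G_n(u)\leq\exp\big(-n(u-a_0)+229\,nz_0\big)\leq e^{-x}.$$

We turn to (iii). Wieacker's formula \cite[Theorem 1 and Lemma 13]{Schutt} states that $n^\gamma\,\E_{B_d}[M_n]$ converges, as $n\to\infty$, to
$$A_d=\frac d2\cdot\frac{(d^2+d+2)(d^2+1)}{(d+3)\,(d+1)!}\,\Gamma\left(\frac{d^2+1}{d+1}\right)\left(\frac{(d+1)\beta_d}{\beta_{d-1}}\right)^\gamma.$$
The argument of $\Gamma$ is $d-1+\gamma$, and $\Gamma(d-1+\gamma)=(d-2)!\,d^\gamma(1+O(1/d))$. Moreover, $(d+1)\beta_d/\beta_{d-1}$ lies between two constant multiples of $\sqrt d$. Thus
\begin{equation}\label{eq:Ad}
A_d=\frac d2\,d^{3\gamma/2}\big(1+O(1/d)\big)=\frac d2+\frac32\ln d+O(1).
\end{equation}
Integrating \eqref{eq:brunel} gives $\E_{B_d}[M_n]\leq C_2n^{-\gamma}+C_1/(C_3n)$, whence $C_2\geq A_d$.

Finally, a fixed half-space of mass $u\in(0,1)$ contains no sample point with probability $(1-u)^n$, and in that case $M_n\geq u$. Comparing with \eqref{eq:brunel} as $n\to\infty$ gives $C_3u\leq-\ln(1-u)$. Letting $u\to0$, we get $C_3\leq1$.\qed

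\paragraph{Proof of Theorem \ref{thm:mult}}
Here $\M=\K$ and $D=11\sqrt d$, and we take $Q=1+d/\ln n\leq d$. The constant $C\geq22^2$ is chosen at the end, and the other constants do not depend on it. We may assume that $\tau<n$, since otherwise the event in \eqref{eq:mult} is null. The number $e^W=n/(22d^{3/2}Q)$ is then larger than $C/22\geq22$. It is also at least $n^{1/6}/22$, because $n\geq d^3$. Consequently,
$$\max\left(1,\tfrac1{12}\ln n\right)\leq W\leq\ln n.$$
Let $\kappa=a'(0)$. By \eqref{eq:deriv} and $1-z_0\leq\gamma W$,
\begin{equation}\label{eq:kappa}
\kappa\geq\frac d{2W}e^{-\gamma W}.
\end{equation}

\emph{Step 1: hulls that are not too small.} Let $a_1=d\ln d$. We claim that
\begin{equation}\label{eq:moderate}
G_m(a)\leq\exp\big(-m(a-a_0)+c_1n\kappa\big),\quad\forall m\leq n,\ \forall a\leq a_1.
\end{equation}
This is trivial for $a\leq a_0$, so assume that $a_0<a\leq a_1$. For $w\leq3W/4$, we have two bounds on the derivative \eqref{eq:deriv}:
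$$a'(w)\leq\frac d{2(W-w)}\leq24Q\qquad\text{and}\qquad a'(w)\leq4\kappa e^{\gamma w}.$$
The first one uses $1/z-1\geq\gamma(W-w)$. The second one uses $1-z\geq(1-z_0)/4$, which follows from the concavity of $\xi\mapsto1-e^{-\gamma\xi}$.

Thus $a-a_0\leq24Qw$ if $w\leq3W/4$, while $a-a_0\leq a_1$ in any case. So the nonincreasing function
$$\psi=52n(1+w)e^{-w}+\frac{2na_1}Qe^{-3W/4}$$
satisfies \eqref{eq:psi}. Splitting the integral of its first term at $w=3W/4$, we get
$$\frac{\Psi(a_1)}n\leq208\,\kappa\int_0^\infty(1+w)e^{-w/3}\,dw+a_1e^{-3W/4}\left(52(1+W)+\frac{2a_1}Q\right).$$
We have $a_1\leq4dW$ and $a_1/Q\leq\ln d\,\ln n\leq48W^2$. By \eqref{eq:kappa}, the last term is therefore at most
$$c\,dW^3e^{-3W/4}\leq2c\,W^4e^{-W/12}\kappa=O(\kappa).$$
Lemma \ref{lem:iter} now gives \eqref{eq:moderate}.

\emph{Step 2: a random simplex.} Let $\Delta=\hat K_{d+1}$. We show that
\begin{equation}\label{eq:simplex}
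\PP_K\big[|\Delta|\leq v|K|\big]\leq d^{4d^2}v,\quad\forall v>0.
\end{equation}
By affine invariance and John's theorem \cite{Schneider}, assume that $B_d\subseteq K\subseteq dB_d$. Then $|K|\geq(2/d)^d$, and $K\subseteq[-d,d]^d$ in every orthonormal frame. For $k\in\{1,2\}$, a uniform point of $K$ is therefore within distance $\varepsilon$ of a given affine subspace of codimension at least $k$ with probability at most $d^{2d}\varepsilon^k$.

Write $|\Delta|=\rho_1\cdots\rho_d/d!$, where $\rho_i$ is the distance from $X_{i+1}$ to the affine hull of $X_1,\ldots,X_i$. The case $k=2$ gives $\E[\rho_i^{-1}\mid X_1,\ldots,X_i]\leq2d^d$ for $i<d$. Applying the case $k=1$ to $\rho_d$, we bound the left side of \eqref{eq:simplex} by
$$d^{2d}\,d!\,(2d)^d\,(2d^d)^{d-1}\,v\leq d^{4d^2}v.$$

\emph{Step 3: the whole range.} Let $\Delta^*$ be the set of points whose barycentric coordinates with respect to $\Delta$ are all at most $1$. It is a simplex of volume $d^d|\Delta|$. If $\Delta$ has the largest volume among the simplices spanned by the sample, then every sample point lies in $\Delta^*$. Let $m=n-d-1$, and let $K'$ be the convex hull of $X_{d+2},\ldots,X_n$. By exchangeability,
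$$\PP_K\big[|\hat K_n|\leq v|K|\big]\leq n^{d+1}\,\PP_K\big[|\Delta|\leq v|K|,\ K'\subseteq\Delta^*,\ |K'|\leq v|K|\big].$$
Condition on $\Delta$, with $0<|\Delta|\leq v|K|$. Let $L=K\cap\Delta^*$, and define $a$ by $|L|=e^av|K|$. Then $a\leq a_1$. Given that they fall in the convex body $L$, the last $m$ points are i.i.d.\ and uniform in it. By \eqref{eq:moderate}, the conditional probability of the event on the right is at most
$$(e^av)^m\,G_m(a)\leq v^m\exp(ma_0+c_1n\kappa).$$
With \eqref{eq:simplex}, this gives
$$\PP_K\big[|\hat K_n|\leq v|K|\big]\leq n^{d+1}d^{4d^2}\,v^{n-d}\exp\big((n-d)a_0+c_1n\kappa\big).$$

It remains to absorb the prefactor, whose logarithm is at most $3d^2\ln n$. We have $n^{1-\gamma}\geq dn^{1/3}/4$: for $d\leq4$ use $\gamma\leq2/3$, and for $d\geq5$ use $\gamma\leq1/3$ and $n\geq d^3$. So \eqref{eq:kappa} yields $n\kappa\geq d^2n^{1/3}/(8\ln n)$, and $3d^2\ln n\leq c_2n\kappa$. Let $c_3=2(c_1+c_2)+\ln22$. Since $n\leq2(n-d)$,
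$$\PP_K\big[|\hat K_n|\leq v|K|\big]\leq\left(v\,e^{a_0+c_3\kappa}\right)^{n-d}.$$
Choose $C=22e^{c_3}$. Then $c_3<W$, and the convexity of $a(\cdot)$ together with \eqref{eq:param} gives
$$a_0+c_3\kappa\leq a(c_3)=-\ln\theta_{n,d}.$$
Taking $v=\lambda\theta_{n,d}$ proves \eqref{eq:mult}.\qed

\paragraph{Sharpness of Theorem \ref{thm:mult}}
Fix $K$ and $n>d$. Suppose that $X_1,\ldots,X_d$ fall in a fixed closed ball inside the interior of $K$, and that the other points fall within distance $\varepsilon$ of their affine hull. For small $\varepsilon$, this has probability at least a constant multiple of $\varepsilon^{n-d}$, and it forces $|\hat K_n|$ to be at most a constant multiple of $\varepsilon$, with constants depending on $K$ and $n$. So the exponent $n-d$ cannot be increased.

Next, \eqref{eq:mult} implies that $\E_{B_d}[M_n]\leq\frac d2(\tau/n)^\gamma+1/(n-d+1)$. If it holds with a fixed number $\tau$ for all large $n$, then $\frac d2\tau^\gamma\geq A_d$. By \eqref{eq:Ad}, this forces $\tau\geq cd^{3/2}$.

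Finally, let $K=B_d$ and let $n$ be arbitrary. Let $T$ be the positive part of the largest first coordinate of the sample. The substitution $\xi^2=r^2+(1-r^2)\omega^2$ in $\int_r^1(1-\xi^2)^{(d-1)/2}d\xi$ shows that a cap at distance $r$ from the center has relative volume at most $(1-r^2)^{1/\gamma}$. By the union bound, $(1-T^2)^{1/\gamma}$ is stochastically larger than a uniform variable on $[0,1/n]$. Hence $\E[1-T^2]\geq n^{-\gamma}/(1+\gamma)\geq(en)^{-\gamma}$. Urysohn's inequality \cite{Schneider} bounds $(|\hat K_n|/\beta_d)^{1/d}$ by the spherical mean of the support function of $\hat K_n$, so
$$\E_{B_d}\left[\left(|\hat K_n|/\beta_d\right)^{1/d}\right]\leq\E[T]\leq\left(1-(en)^{-\gamma}\right)^{1/2}.$$
This is the expression of $\theta_{n,d}^{1/d}$ with $1/e$ in place of $\tau$. For $\tau<n$, the concavity of $\xi\mapsto1-e^{-\gamma\xi}$ shows that the ratio of $\theta_{n,d}^{1/d}$ to this upper bound is at least $\sqrt{\ln(n/\tau)/\ln(en)}$, which tends to $1$ when $\ln n/\ln d\to\infty$.

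\end{document}
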